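\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Robustness and Bottleneck Dimension of\\ Encoder-Decoder Maps in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder-decoder model passes its input through a narrow bottleneck, and its robustness is commonly certified by a product of Lipschitz constants. How small can this product be if the model has to reproduce a cover of the data by $2^n$ points, the bottleneck has dimension $k$, and the norms are arbitrary? For the upper bound, we construct an encoder and a decoder with $k=O(n)$, each of which is $O(\sqrt n)$-Lipschitz. For the lower bound, we find data on which the product is $\Omega(n/\log(2+k/n))$ for every norm on the bottleneck. Hence $\sqrt n$ is the exact order of the Lipschitz constant at which entropy numbers control stable manifold widths in general Banach spaces. The lower bound also closes a gap in the dimension reduction problem of Johnson and Lindenstrauss. Embedding all $N$-point metric spaces into normed spaces of dimension $O(\log N)$ requires distortion $\Omega(\log N)$, which matches Bourgain's theorem. More generally, the dimension needed for distortion $\alpha\le c\log N$ is $N^{\Theta(1/\alpha)}\log N$.
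\end{abstract}

\section{Introduction}
\label{sec:intro}

Encoder-decoder architectures are a standard tool in scientific computing, from model reduction \cite{HPU} to seismic imaging. In their study of full waveform inversion, Deng and Lin \cite{DL} analyze such a network through two quantities. The first is a product of layer norms, which bounds the Lipschitz constant of the network. The second is the covering number of the set of velocity models. Their key step carries a cover of the models through the Lipschitz forward operator, and then uses the Lipschitz constant of the network to pass from the cover to all of the data.

In that analysis the two quantities are separate parameters. A narrow bottleneck ties them together. Suppose that the data is covered by $2^n$ small balls, and that a decoder $M$ has to recover the centers from their codes under an encoder $a$. In a Hilbert space, $O(n)$ latent dimensions suffice and $\Lip(a)\Lip(M)$ can be kept bounded \cite{CDPW}. However, errors are often measured in other norms, such as the mean absolute error or the maximum error. Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} single out the best comparison of this kind in a general Banach space as a central question. We study the following form of it:

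\begin{center}
\textit{How robust can an encoder-decoder pair with $O(n)$ latent dimensions be?\\
How much can be gained from a wider bottleneck or a better latent norm?}
\end{center}

The second question contains an older one. If $M$ inverts $a$ on a finite set, then $a$ embeds that set with distortion at most $\Lip(a)\Lip(M)$. Johnson and Lindenstrauss \cite{JL} asked in 1984 whether every $N$-point metric space embeds with bounded distortion into \emph{some} normed space of dimension $O(\log N)$. Bourgain \cite{Bou} answered negatively and showed that distortion $O(\log N)$ is enough. To our knowledge, the best lower bound that allows an arbitrary constant in the dimension has been $\Omega(\log N/\log\log N)$ \cite{Mat,Naor17,NaorICM}.

Both of our answers rest on the combination of covers and Lipschitz maps. For the first question, we reproduce the cover exactly with a pair satisfying $\Lip(a)\Lip(M)=O(n)$, and robustness controls the remaining data. For the second question, we use a generalization argument to prove an impossibility result. We regard the edges of a random graph as a training sample, and an embedding together with its norm as a hypothesis. A good embedding declares every training pair close and almost every other pair far, so it overfits. We show that the hypothesis class has too small a cover for this to happen, even though it includes all norms on $\R^k$.

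Our contributions are the following.
\begin{enumerate}
\item Every $2^n$-point subset of a Banach space is reproduced through $O(n)$ Euclidean dimensions by a globally defined encoder and decoder, each $O(\sqrt n)$-Lipschitz (Theorem~\ref{thm:upper}).
\item Some $2^n$-point sets force $\Lip(a)\Lip(M)=\Omega(n/\log(2+k/n))$ for every $k$-dimensional latent norm, even if an error proportional to the diameter is allowed (Theorem~\ref{thm:lower}).
\item These bounds determine the optimal order of the Lipschitz constant in the question of \cite{CDPW}. They also give the tradeoff between dimension and distortion for general metric spaces throughout the sublogarithmic range (Corollaries~\ref{cor:width} and~\ref{cor:modulus}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:bg} fixes the notation. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:app} derives the consequences, and Section~\ref{sec:conclusion} states what remains open.

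\section{Related Work}
\label{sec:related}

\subsection{Robust Encoders and Decoders}
The analysis in \cite{DL} builds on the robustness framework of Xu and Mannor \cite{XM}. Closely related bounds in terms of Jacobians and covering numbers appear in \cite{SGSR} and, for inverse problems, in \cite{ALR}. In approximation theory, pairs of Lipschitz maps are measured by the stable manifold widths $\delta^*_{k,\gamma}$ of \cite{CDPW}; see also \cite{DHP}. For a compact subset $K$ of a Hilbert space with entropy numbers $\varepsilon_n(K)$, it is proved in \cite{CDPW} that
\begin{equation}\label{eq:hilbert}
\delta^*_{26n,2}(K)\le 3\,\varepsilon_n(K).
\end{equation}
The same paper gives versions for Banach spaces with polynomial losses.

The usual route to such a result embeds the cover into Euclidean space by Bourgain's theorem, and then extends the embedding and its inverse separately. With the extension theorems of \cite{JL,JLS}, the product of the Lipschitz constants is $O(n^{5/2})$. The best combination of published results that we know gives $O(n^{3/2})$. Indeed, Bourgain's coordinates are distance functions and need no extension, and Lee and Naor \cite{LN} extend Banach-valued maps from $2^n$ points of a Hilbert space at a cost of $O(\sqrt n)$. We design the two maps together, so that the extension costs only a constant factor. Our encoder is a deterministic variant of the embeddings in \cite{Bou,KLMN}, and our decoder uses Whitney-type gluing as in \cite{JLS,LN}.

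\subsection{Dimension Reduction for Metric Spaces}
Let $k_N^\alpha$ be the least $k$ such that every $N$-point metric space embeds with distortion at most $\alpha$ into some $k$-dimensional normed space. Naor \cite{NaorICM} surveys the problem of determining it. Linial, London and Rabinovich \cite{LLR} proved $k_N^\alpha=\Omega((\log N/\alpha)^2)$. Matou\v{s}ek \cite{Mat} obtained a lower bound of the form $N^{c/\alpha}$ by counting graphs and sign patterns, and Naor \cite{Naor17} proved such a bound for all expanders. The upper bound $N^{O(1/\alpha)}\log N$ for $\alpha\le\log N$ is due to Abraham, Bartal and Neiman \cite{ABN}.

The closest work is that of Altschuler and Tikhomirov \cite{AT}. Using random regular graphs, they show that $k_N^\alpha=\Theta(\log N/\log(1+\alpha/\log N))$ for $\alpha\ge\beta\log N$, where $\beta>0$ is fixed. These results leave open whether dimension $O(\log N)$ suffices in the range $\log N/\log\log N\ll\alpha\ll\log N$. Table~\ref{tab:compare} summarizes the bounds.

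\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Work & Bound on $\Lip(a)\Lip(M)$ & Remark\\
\midrule
\cite{CDPW} & $O(1)$ & $k=O(n)$, Hilbert spaces only\\
\cite{Bou} with \cite{JL,JLS} & $O(n^{5/2})$ & $k=O(n)$\\
\cite{Bou} with \cite{JL,LN} & $O(n^{3/2})$ & $k=O(n)$\\
Theorem~\ref{thm:upper} & $O(n)$ & $k=O(n)$\\
\midrule
\cite{LLR} & $\Omega(n/\sqrt k)$ & $\Omega(n)$ for a Euclidean bottleneck\\
\cite{Mat,Naor17} & $\Omega(n/\log k)$ & $k\ge n$\\
\cite{AT} & $\Omega(n)$ & $k\le cn$ for a small constant $c$\\
Theorem~\ref{thm:lower} & $\Omega(n/\log(2+k/n))$ & every $k$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds for reproducing $2^n$ points of a Banach space through a $k$-dimensional normed space.}
\label{tab:compare}
\end{table}

Like \cite{Mat,AT}, we compare the number of graphs with the number of embeddings. The difficulty is that for $k=C\log N$ with $C$ large, a net of the latent unit ball already has more points than the graph has edges. We handle this with a coarse approximation of the norm, obtained by Barvinok's tensor power argument \cite{Bar}, and a new selection lemma showing that $2N$ linear functionals supply the missing information. The proof of that lemma counts common neighbors in the spirit of dependent random choice \cite{FS}. We also round each point relative to a previously rounded point, as Indyk and Wagner do in metric compression \cite{IW}.

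\section{Backgrounds}
\label{sec:bg}
All spaces are real, $\log$ is the natural logarithm, $[N]=\{1,\dots,N\}$ and $s_+=\max(s,0)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Definitions}

\begin{definition}(\textbf{Distortion})
The Lipschitz constant of a map $a$ between metric spaces is written $\Lip(a)$. The distortion of an injective map is $\Lip(a)\Lip(a^{-1})$.
\end{definition}

\begin{definition}(\textbf{Entropy number})
A set $S$ is an $\epsilon$-cover of $K$ if each point of $K$ is within distance $\epsilon$ of $S$. For a compact subset $K$ of a Banach space $X$, $\varepsilon_n(K)$ is the infimum of all $\epsilon$ for which $K$ has an $\epsilon$-cover by at most $2^n$ points of $X$.
\end{definition}

\begin{definition}(\textbf{Stable manifold width} \cite{CDPW})
We set
\[
\delta^*_{k,\gamma}(K)=\inf_{Y,a,M}\ \sup_{x\in K}\|x-M(a(x))\|_X,
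\]
where $Y$ ranges over normed spaces of dimension at most $k$, and $a:K\to Y$ and $M:Y\to X$ range over $\gamma$-Lipschitz maps. By rescaling, only the constraint $\Lip(a)\Lip(M)\le\gamma^2$ matters.
\end{definition}

\subsection{Standard Tools}
The first fact is the passage from a cover to the whole data set that underlies \cite[Section~5]{DL}. It follows from the triangle inequality.

\begin{fact}\label{fact:transfer}
If two Lipschitz maps $A,G$ from a metric space to a normed space agree on a set $S$, then $\|A(y)-G(y)\|\le(\Lip(A)+\Lip(G))\dist(y,S)$ for all $y$.
\end{fact}

\begin{fact}[Volume bound]\label{fact:volume}
A ball of radius $R$ in a $k$-dimensional normed space has an $\epsilon$-cover with at most $(1+2R/\epsilon)^k$ points.
\end{fact}

\begin{fact}[\cite{JL,Kir}]\label{fact:JL}
Let $P$ be a set of at most $2^n$ points in a Hilbert space $\HH$, where $n\ge1$. There are $k\le Cn$, a $1$-Lipschitz map $T:\HH\to\ell_2^k$ and a $2$-Lipschitz map $T':\ell_2^k\to\HH$ such that $T'\circ T$ is the identity on $P$.
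\end{fact}

Fact~\ref{fact:JL} is the Johnson--Lindenstrauss lemma followed by two applications of Kirszbraun's extension theorem. This is also how \eqref{eq:hilbert} is proved.

\begin{fact}[\cite{ABN}]\label{fact:ABN}
There is an absolute constant $C_*$ such that, for all integers $p\ge1$ and $N\ge2$, every $N$-point metric space embeds with distortion at most $C_*\lceil(\log N)/p\rceil$ into a normed space of dimension at most $e^{C_*p}\log N$.
\end{fact}

Fact~\ref{fact:ABN} is used only for the upper bound in Corollary~\ref{cor:modulus}.

\section{Robust Encoding and Decoding}
\label{sec:upper}

\subsection{Setup}
Let $(Z,\rho)$ be a metric space and let $S\subset Z$ satisfy $1\le|S|\le2^n$, where $n\ge1$. Let $g:S\to X$ be a $1$-Lipschitz map into a Banach space. The case of an autoencoder is $Z=X$ and $g(x)=x$.

Let $h\le n+1$ be the integer with $2^{h-1}\le|S|<2^h$, and write $B(x,t)=\{z\in S:\rho(x,z)\le t\}$. For $0\le i<h$, let $r_i(x)$ be the least $t\ge0$ with $|B(x,t)|\ge2^i$. These functions are $1$-Lipschitz on $Z$. We also put $r_h(x)=\infty$.

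\subsection{Upper Bound on the Lipschitz Constants}

\begin{theorem}\label{thm:upper}
\textbf{(Robustness)} There are $k\le Cn$ and maps $a:Z\to\ell_2^k$ and $M:\ell_2^k\to X$ such that
\[
M(a(x))=g(x)\quad(x\in S),\qquad \Lip(a)\le C\sqrt n,\qquad \Lip(M)\le C\sqrt n .
\]
\end{theorem}

We need two lemmas, one for each map. For $x\in Z$, $z\in S$ and $0\le i<h$, consider the possibly empty interval
\[
I_{i,z}(x)=\big[\max\{r_i(x),\rho(x,z)\},\ r_{i+1}(x)\big).
\]
For $j\in\mathbb Z$, define a vector $v_j(x)$ in the Euclidean space $\R^{\{0,\dots,h-1\}\times S}$ by
\[
v_j(x)_{i,z}=2^{-i/2}\,\operatorname{length}\big(I_{i,z}(x)\cap[2^j,2^{j+1})\big),
\]
and put $\sigma_j=2^j/\sqrt h$.

\begin{lemma}\label{lem:encoder}
The following hold.
\begin{enumerate}
\item[(i)] $\sum_j\|v_j(x)-v_j(x')\|^2\le16h\,\rho(x,x')^2$ for all $x,x'\in Z$.
\item[(ii)] $v_j(x)_{i,z}=0$ unless $z\in B(x,2^{j+1})$.
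\item[(iii)] $\|v_j(x)\|\ge\sigma_j$ for all $x\in S$ and $j\in\mathbb Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The finite endpoints of $I_{i,z}$ are $1$-Lipschitz, so the symmetric difference of $I_{i,z}(x)$ and $I_{i,z}(x')$ has length at most $2\rho(x,x')$. Hence
\[
\sum_j|v_j(x)_{i,z}-v_j(x')_{i,z}|^2
\le\Big(\sum_j|v_j(x)_{i,z}-v_j(x')_{i,z}|\Big)^2\le4\cdot2^{-i}\rho(x,x')^2 .
\]
If $I_{i,z}(x)$ is nonempty then $\rho(x,z)<r_{i+1}(x)$, and this holds for fewer than $2^{i+1}$ points $z$. So for each $i$ at most $2^{i+2}$ points $z$ contribute. Summing over $z$ and $i$ gives (i).

(ii) Every element of $I_{i,z}(x)$ is at least $\rho(x,z)$.

(iii) For $x\in S$ we have $r_0(x)=0$, so the $h$ intervals $[r_i(x),r_{i+1}(x))$ partition $[0,\infty)$. Let $l_i$ be the length of the part of the $i$-th interval inside $[2^j,2^{j+1})$. Then $\sum_il_i=2^j$. At least $2^i$ points $z$ satisfy $\rho(x,z)\le r_i(x)$, and each of them has $v_j(x)_{i,z}=2^{-i/2}l_i$. Therefore $\|v_j(x)\|^2\ge\sum_il_i^2\ge4^j/h$.
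\end{proof}

Let $\HH$ be the $\ell_2$-sum over $j\in\mathbb Z$ of these Euclidean spaces. Fix $x_0\in S$ and set
\[
v(x)=\big(v_j(x)-v_j(x_0)\big)_{j\in\mathbb Z}.
\]
By (i), $v$ maps $Z$ into $\HH$ and $\Lip(v)\le4\sqrt h$. By (ii) and (iii) with $j$ sufficiently negative, $v$ is injective on $S$. For $x\in S$, let $U_j(x)$ be the open ball of radius $\sigma_j/3$ around $v(x)$. The next lemma decodes one scale by reading squared coordinates as a probability measure on $S$.

\begin{lemma}\label{lem:decoder}
For each $j$ there is a map $M_j:\bigcup_{x\in S}U_j(x)\to X$ such that, for all $x\in S$ and $y,y'\in U_j(x)$,
\[
\|M_j(y)-g(x)\|\le6\cdot2^j,\qquad \|M_j(y)-M_j(y')\|\le384\sqrt h\,\|y-y'\| .
\]
\end{lemma}

\begin{proof}
For $y$ in the domain, let $\hat y=y_j+v_j(x_0)$, where $y_j$ is the $j$-th block of $y$. Define
\[
\mu_y(z)=\frac{\sum_i\hat y_{i,z}^2}{\|\hat y\|^2},\qquad
w_y(z)=\mu_y(z)\Big(\mu_y\big(B(z,2^{j+2})\big)-\tfrac12\Big)_+,\qquad
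M_j(y)=\sum_{z\in S}\frac{w_y(z)}{\|w_y\|_1}\,g(z).
\]
These formulas do not refer to a center $x$. We now check that the denominators are positive.

Let $y\in U_j(x)$. Then $\|\hat y-v_j(x)\|\le\sigma_j/3$, so $\|\hat y\|\ge2\sigma_j/3$ by Lemma~\ref{lem:encoder}(iii). By Lemma~\ref{lem:encoder}(ii), the probability measure $\mu_y$ has mass at most $(1/3)^2/(2/3)^2=1/4$ outside $B:=B(x,2^{j+1})$. For $z\in B$ the ball $B(z,2^{j+2})$ contains $B$, so $w_y(z)\ge\mu_y(z)/4$. Thus $\|w_y\|_1\ge3/16$.

Conversely, if $w_y(z)>0$ then $B(z,2^{j+2})$ meets $B$, and hence
\begin{equation}\label{eq:support}
\|g(z)-g(x)\|\le\rho(z,x)\le6\cdot2^j .
\end{equation}
This proves the first estimate.

For the second estimate, we use that $\big\|\frac p{\|p\|}-\frac q{\|q\|}\big\|\le2\|p-q\|/\|p\|$ in any normed space, and that $\sum_s|p_s^2-q_s^2|\le2\|p-q\|$ for Euclidean unit vectors. Together they give
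\[
\|\mu_y-\mu_{y'}\|_1\le6\|y-y'\|/\sigma_j .
\]
The second factor in $w_y(z)$ lies in $[0,\frac12]$ and changes by at most $\frac12\|\mu_y-\mu_{y'}\|_1$ when $y$ is replaced by $y'$. Hence $\|w_y-w_{y'}\|_1\le\|\mu_y-\mu_{y'}\|_1$, and
\[
\Big\|\frac{w_y}{\|w_y\|_1}-\frac{w_{y'}}{\|w_{y'}\|_1}\Big\|_1\le\frac{32}{3}\cdot\frac{6\|y-y'\|}{\sigma_j}=\frac{64\|y-y'\|}{\sigma_j}.
\]
The signed measure on the left has total mass zero and is supported on points satisfying \eqref{eq:support}. Integrating $g-g(x)$ against it proves the second estimate, because $6\cdot2^j\cdot64/\sigma_j=384\sqrt h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $d(y)=\dist(y,v(S))$. Define $M_*:\HH\to X$ by $M_*(v(x))=g(x)$ for $x\in S$, and for $d(y)>0$ by
\[
M_*(y)=\sum_j\chi_j(y)M_j(y),\qquad \chi_j(y)=\Big(1-\big|\log_2\big(8\sqrt h\,d(y)\big)-j\big|\Big)_+ .
\]
The weights $\chi_j(y)$ sum to one. If $\chi_j(y)>0$ then $d(y)<\sigma_j/4$, so $M_j(y)$ is defined.

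Fix $y_0\notin v(S)$, let $d_0=d(y_0)$, and let $v(x)$ be a nearest point of $v(S)$. Let
\[
J=\{j\in\mathbb Z:|\log_2(8\sqrt h\,d_0)-j|\le1\}.
\]
Then $|J|\le3$, and every $j\in J$ satisfies $d_0\le\sigma_j/4$ and $2^j\le16\sqrt h\,d_0$. A sufficiently small ball around $y_0$ lies in $U_j(x)$ for every $j\in J$. On this ball the weights with $j\notin J$ vanish, and the other weights are $(2/d_0)$-Lipschitz. There we have
\[
M_*-g(x)=\sum_{j\in J}\chi_j\cdot\big(M_j-g(x)\big).
\]
By Lemma~\ref{lem:decoder}, the Lipschitz constant of $M_*$ on this ball is at most
\[
384\sqrt h+3\cdot\frac2{d_0}\cdot96\sqrt h\,d_0=960\sqrt h .
\]
The same formula gives $\|M_*(y_0)-g(x)\|\le96\sqrt h\,d_0$, so $M_*$ is continuous at the finitely many points of $v(S)$. Restricting to line segments, we conclude that $\Lip(M_*)\le960\sqrt h$ on all of $\HH$.

Finally, apply Fact~\ref{fact:JL} to $P=v(S)$, and take $a=T\circ v$ and $M=M_*\circ T'$.
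\end{proof}

\section{Bottleneck Lower Bound}
\label{sec:lower}

\subsection{Setup}
Fix integers $N\ge2$ and $k\ge1$, and put
\[
\kappa=2+\frac k{\log N},\qquad \Lambda=\frac{\log N}{\log\kappa}.
\]
Call a sequence $x_1,\dots,x_N$ in a normed space \emph{spread} if $\|x_{u+1}-x_u\|\le1$ for all $u<N$, and if for every $u$ there are at most $\sqrt N$ indices $v$ with $\|x_u-x_v\|\le50$.

\subsection{Main Result and Proof}

\begin{theorem}\label{thm:lower}
\textbf{(Bottleneck)} There is an absolute constant $C_0$ such that, for all $N$ and $k$, some $N$-point metric space $(S,\rho)$ has the following property. For every normed space $Y$ of dimension at most $k$ and every map $a:S\to Y$, there are $u,v\in S$ with
\[
\rho(u,v)=\diam S,\qquad \|a(u)-a(v)\|\le\frac{C_0}{\Lambda}\,\Lip(a)\,\diam S .
\]
In particular, every embedding of $S$ into such a space has distortion at least $\Lambda/C_0$.
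\end{theorem}

The statement is trivial when $\Lambda\le C_0$. We may therefore assume for the rest of this section that $\Lambda$ exceeds a large absolute constant, and in particular that $\Lambda\ge100$ and $N\ge2^{100}$. By enlarging $Y$, we may also assume $\dim Y=k$.

Our first step shows that linearly many tests separate all but a polynomially small fraction of the pairs. It does not depend on the dimension.

\begin{lemma}\label{lem:select}
Let $\Phi$ be a family of real functions on $[N]$. Call $u,v$ \emph{far} if $|\phi(u)-\phi(v)|>10$ for some $\phi\in\Phi$, and suppose that each $u$ is far from all but at most $\sqrt N$ points. Then there is $\Phi_0\subset\Phi$ with $|\Phi_0|\le2N$ such that
\[
H(\Phi_0)=\{(u,v)\in[N]^2:\ |\phi(u)-\phi(v)|\le1\text{ for all }\phi\in\Phi_0\}
\]
has at most $3N^{19/10}$ elements.
\end{lemma}

\begin{proof}
Let $t=N^{1/10}$, so that $t>20$. We start from $\Phi_0=\emptyset$ and add one function at a time. At each stage, write $\Gamma(u)=\{v:(u,v)\in H(\Phi_0)\}$ for the set of neighbors of $u$. Call $u$ \emph{heavy} if $|\Gamma(u)|\ge N/t$. We stop when fewer than $2N/t$ points are heavy, and then $|H(\Phi_0)|\le3N^2/t$, as required.

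We claim that before we stop, we can always add a function that either removes at least $N$ pairs from $H(\Phi_0)$ or makes some heavy point cease to be heavy. Each event can occur at most $N$ times, so the claim proves the lemma.

\emph{Choice of the function.} Call $(w,w')$ \emph{linked} if $|\Gamma(w)\cap\Gamma(w')|\ge N/t^5$. The neighbor relation is symmetric, so there are at most $N^3/t^5$ triples $(u,w,w')$ in which $w,w'\in\Gamma(u)$ are not linked. Call $u$ \emph{good} if it is heavy and $\Gamma(u)^2$ contains at most $N^2/t^4$ unlinked pairs. At most $N/t$ points violate the second condition, so at least $N/t=t^9$ points are good.

Since $\sqrt N=t^5$, we can greedily choose $q=\lceil2t\rceil$ good points that are pairwise far. The sizes of their neighborhoods sum to at least $2N$, and $\binom q2\le3t^2$. By the Bonferroni inequality, two of them, $u_1$ and $u_2$, satisfy
\begin{equation}\label{eq:common}
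|\Gamma(u_1)\cap\Gamma(u_2)|\ge\frac N{3t^2}>\frac{6N}{t^3}.
\end{equation}
We add a function $\phi\in\Phi$ with $|\phi(u_1)-\phi(u_2)|>10$. Below, $\Gamma$ refers to the neighborhoods before this addition.

\emph{Effect of the function.} Suppose that $\phi$ removes fewer than $N$ pairs. Let $E$ be the set of points that lose at least $N/(2t^5)$ neighbors. Then $|E|\le2t^5\le N/t^3$. If $w,w'\notin E$ are linked, they keep a common neighbor, and so $|\phi(w)-\phi(w')|\le2$.

For $s\in\{1,2\}$ we have $|\Gamma(u_s)\setminus E|\ge N/(2t)$. As $u_s$ is good, some $w_s\in\Gamma(u_s)\setminus E$ is linked to all but at most $2N/t^3$ points of $\Gamma(u_s)$. Consequently,
\begin{equation}\label{eq:flat}
|\phi(w)-\phi(w_s)|\le2\quad\text{for all but at most $3N/t^3$ points }w\in\Gamma(u_s).
\end{equation}
By \eqref{eq:common}, some point $w$ satisfies this inequality for both values of $s$, which gives $|\phi(w_1)-\phi(w_2)|\le4$. Hence $|\phi(u_s)-\phi(w_s)|>3$ for at least one $s$. By \eqref{eq:flat}, this $u_s$ keeps at most $3N/t^3<N/t$ neighbors, so it is no longer heavy.
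\end{proof}

Next, all $k$-dimensional norms are coarsely approximated by the members of a short list. For $k=O(\log N)$ the approximation factor is a constant.

\begin{lemma}\label{lem:norms}
Let $\lambda=3\kappa^{10}$. There is a list of at most $(5k\kappa^{10})^{k\sqrt N}$ norms on $\R^k$ with the following property. Every $k$-dimensional normed space $(Y,\|\cdot\|)$ can be linearly identified with $\R^k$ so that, for some norm $|\cdot|_0$ in the list,
\[
|x|_0\le\|x\|\le\lambda|x|_0\qquad(x\in\R^k).
\]
\end{lemma}

The proof is in Appendix~\ref{app:norms}. We now combine the two lemmas to cover all spread sequences in all norms at once.

\begin{lemma}\label{lem:cover}
There are an absolute constant $C_1\ge1$ and a family $\mathcal H$ of subsets of $[N]^2$ such that:
\begin{enumerate}
\item[(i)] $\log|\mathcal H|\le C_1\kappa^2N\log N$;
\item[(ii)] every $H\in\mathcal H$ has at most $3N^{19/10}$ elements;
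\item[(iii)] for every spread sequence in every $k$-dimensional normed space, some $H\in\mathcal H$ contains all pairs $(u,v)$ with $\|x_u-x_v\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each norm $|\cdot|_0$ in the list, with dual norm $|\cdot|_0^*$, fix a $\frac1{2\lambda}$-cover $P$ of the $|\cdot|_0$-ball of radius $2$ and a $\frac12$-cover $Q$ of the $|\cdot|_0^*$-ball of radius $\lambda$. By Fact~\ref{fact:volume}, we can take $|P|\le(1+8\lambda)^k$ and $|Q|\le(1+4\lambda)^k$.

A \emph{description} consists of a listed norm, points $\tilde x_1=0,\tilde x_2,\dots,\tilde x_N$ whose increments $\tilde x_{u+1}-\tilde x_u$ lie in $P$, and functionals $\tilde\phi_1,\dots,\tilde\phi_{2N}\in Q$. It determines the set
\[
H=\big\{(u,v):\ |\tilde x_u-\tilde x_v|_0\le2\ \text{ and }\ |\tilde\phi_l(\tilde x_u-\tilde x_v)|\le3\text{ for all }l\big\}.
\]
Let $\mathcal H$ consist of those sets of this form that satisfy (ii). Since $k\le\kappa\log N$, the logarithm of the number of descriptions is at most
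\[
k\sqrt N\log(5k\kappa^{10})+Nk\log(1+8\lambda)+2Nk\log(1+4\lambda)\le C_1Nk\log\kappa\le C_1\kappa^2N\log N .
\]
This proves (i).

For (iii), take a spread sequence in $Y$, translate it so that $x_1=0$, and choose $|\cdot|_0$ by Lemma~\ref{lem:norms}. Apply Lemma~\ref{lem:select} to the functions $u\mapsto\phi(x_u)/5$, where $\phi$ ranges over the unit ball of $Y^*$. Two indices are far exactly when $\|x_u-x_v\|>50$, so its hypothesis holds. After padding with zero functionals, we obtain $\phi_1,\dots,\phi_{2N}$ of norm at most one such that
\begin{equation}\label{eq:few}
\big|\{(u,v):|\phi_l(x_u-x_v)|\le5\text{ for all }l\}\big|\le3N^{19/10}.
\end{equation}
We have $|\phi_l|_0^*\le\lambda$, so there are $\tilde\phi_l\in Q$ with $|\phi_l-\tilde\phi_l|_0^*\le\frac12$.

We round the points one after another. If $|x_u-\tilde x_u|_0\le\frac1{2\lambda}$, then $|x_{u+1}-\tilde x_u|_0\le2$. We can therefore choose $\tilde x_{u+1}\in\tilde x_u+P$ with $|x_{u+1}-\tilde x_{u+1}|_0\le\frac1{2\lambda}$. The errors do not accumulate, and $\|x_u-\tilde x_u\|\le\frac12$ for all $u$.

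Let $H$ be the set determined by this description. For a pair $(u,v)$, write $\Delta=x_u-x_v$ and $\tilde\Delta=\tilde x_u-\tilde x_v$, so that $\|\Delta-\tilde\Delta\|\le1$. Whenever $|\tilde\Delta|_0\le2$,
\begin{equation}\label{eq:round}
|\tilde\phi_l(\tilde\Delta)-\phi_l(\Delta)|\le|\tilde\phi_l-\phi_l|_0^*\,|\tilde\Delta|_0+\|\tilde\Delta-\Delta\|\le2 .
\end{equation}
If $\|\Delta\|\le1$, then $|\tilde\Delta|_0\le2$, and \eqref{eq:round} shows that $(u,v)\in H$. If $(u,v)\in H$, then \eqref{eq:round} shows that $(u,v)$ is counted in \eqref{eq:few}. Thus $H\in\mathcal H$, which proves (iii).
\end{proof}

It remains to show that a family of this size cannot fit a random sample of edges.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=\lceil40C_1\kappa^2\rceil$, and let $\pi_1,\dots,\pi_D$ be independent uniformly random permutations of $[N]$. Fix $H\in\mathcal H$. By the inequality of arithmetic and geometric means, the number of permutations $\pi$ with $(u,\pi(u))\in H$ for all $u$ is at most
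\[
\prod_{u=1}^N|\{v:(u,v)\in H\}|\le(|H|/N)^N\le(3N^{9/10})^N .
\]
Since $N!\ge(N/e)^N$, a random permutation has this property with probability at most $(3eN^{-1/10})^N\le N^{-N/20}$. So the probability that some $H\in\mathcal H$ contains all the pairs $(u,\pi_l(u))$ is at most
\[
\exp\Big(C_1\kappa^2N\log N-\frac D{20}N\log N\Big)<1 .
\]
Fix permutations for which no such $H$ exists.

Let $\mathcal G$ be the graph on $[N]$ with edges $\{u,u+1\}$ and $\{u,\pi_l(u)\}$, ignoring loops. It is connected and has maximum degree at most $2D+2$. Put
\[
R=\Big\lfloor\frac{\log N}{2\log(2D+3)}\Big\rfloor .
\]
As $\log(2D+3)\le C\log\kappa$ and $\Lambda$ is large, $R\ge c\Lambda\ge1$. A ball of radius $R$ in $\mathcal G$ has at most $(2D+3)^R\le\sqrt N$ vertices. Let $S=[N]$ with the metric $\rho=\min(d_{\mathcal G},R)$, where $d_{\mathcal G}$ is the graph distance. Then $\diam S=R$.

Now let $a:S\to Y$ be a nonconstant map, scaled so that $\Lip(a)=1$, and put $x_u=a(u)$. Then $\|x_{u+1}-x_u\|\le1$ and $\|x_u-x_{\pi_l(u)}\|\le1$ for all $u$ and $l$. By Lemma~\ref{lem:cover}(iii) and the choice of the permutations, the sequence is not spread. Hence for some $u$, more than $\sqrt N$ indices $v$ satisfy $\|x_u-x_v\|\le50$. One of them lies outside the graph ball of radius $R$ around $u$. For this index, $\rho(u,v)=R$ and $\|x_u-x_v\|\le50\le(C_0/\Lambda)R$, provided $C_0\ge50/c$.
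\end{proof}

\section{Applications}
\label{sec:app}

\subsection{Stable Manifold Widths}

\begin{corollary}\label{cor:width}
Let $n,k\ge1$.
\begin{enumerate}
\item[(i)] Every compact subset $K$ of every Banach space satisfies
\[
\delta^*_{Cn,\,C\sqrt n}(K)\le Cn\,\varepsilon_n(K).
\]
The encoder can be taken to be Lipschitz on the whole space.
\item[(ii)] There is a finite set $K\subset\ell_\infty$ with $\varepsilon_n(K)=0$ such that
\[
\delta^*_{k,\gamma}(K)\ge\tfrac14\diam K>0\qquad\text{whenever}\qquad\gamma^2\le\frac{cn}{\log(2+k/n)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For $\epsilon>\varepsilon_n(K)$, take an $\epsilon$-cover $S$ with $|S|\le2^n$ and apply Theorem~\ref{thm:upper} with $g(x)=x$. By Fact~\ref{fact:transfer}, the error on $K$ is at most $(1+Cn)\epsilon$.

(ii) Let $K$ be an isometric copy in $\ell_\infty$ of the space from Theorem~\ref{thm:lower} with $N=2^n$. For a suitable $c$, the condition on $\gamma$ gives $\gamma^2\le\Lambda/(2C_0)$. For any $\gamma$-Lipschitz $a$ and $M$, the theorem then provides $u,v\in K$ at distance $\diam K$ with $\|M(a(u))-M(a(v))\|\le\frac12\diam K$. One of these two points has reconstruction error at least $\frac14\diam K$.
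\end{proof}

Thus, for every sufficiently large fixed $b$, an inequality $\delta^*_{bn,\gamma}(K)\le A\,\varepsilon_n(K)$ holds in all Banach spaces with $\gamma=O(\sqrt n)$. If $\gamma=o(\sqrt n)$, it fails for all large $n$, however large the factor $A=A(n)$ is.

\subsection{Dimension Reduction}

\begin{corollary}\label{cor:modulus}
There are absolute constants $c,C>0$ such that
\[
N^{c/\alpha}\log N\ \le\ k_N^\alpha\ \le\ N^{C/\alpha}\log N\qquad\text{for all }1\le\alpha\le c\log N .
\]
In particular, $k_N^\alpha=O(\log N)$ if and only if $\alpha=\Omega(\log N)$.
\end{corollary}

\begin{proof}
Take $c=1/(2C_0)$. Theorem~\ref{thm:lower} with $k=k_N^\alpha$ gives $2+k/\log N\ge N^{2c/\alpha}$. The number $s=N^{c/\alpha}$ is at least $e$, so $s^2-2\ge s$, and the lower bound follows.

The upper bound is known. For $\alpha\ge2C_*$ it follows from Fact~\ref{fact:ABN} with $p=\lceil2C_*(\log N)/\alpha\rceil$. For $\alpha<2C_*$ it follows from the isometric embedding into $\ell_\infty^N$. The last assertion also uses that $k_N^\alpha$ is nonincreasing in $\alpha$.
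\end{proof}

\subsection{Inverse Problems}
Finally, we return to the setting of \cite{DL}, now with arbitrary norms on both models and measurements. The covering number of the models determines a sufficient bottleneck dimension, independently of the size of the measurements.

\begin{corollary}\label{cor:inverse}
Let $X$ and $Z$ be Banach spaces, and let $K\subset X$ have a $\delta$-cover $S_0\subset K$ with $|S_0|\le2^n$, where $n\ge1$. Let the forward operator $\mathcal F:K\to Z$ be $L$-Lipschitz, and let the reconstruction map $G:Z\to X$ be $L_G$-Lipschitz, where $L_G>0$. Then there are $k\le Cn$, $a:Z\to\ell_2^k$ and $M:\ell_2^k\to X$ with $\Lip(a)\Lip(M)\le CnL_G$ such that
\[
\|M(a(y))-G(y)\|\le CnL_G\,(L\delta+\eta)
\]
for every $y=\mathcal F(x)+\xi$ with $x\in K$ and $\|\xi\|\le\eta$.
\end{corollary}

\begin{proof}
Every such $y$ is within $L\delta+\eta$ of $S=\mathcal F(S_0)$. Apply Theorem~\ref{thm:upper} to the restriction of $G/L_G$ to $S$, multiply the decoder by $L_G$, and use Fact~\ref{fact:transfer}.
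\end{proof}

\section{Conclusion}
\label{sec:conclusion}
In general norms, the robustness of an encoder-decoder pair cannot be chosen independently of the covering number of its data. With a bottleneck of dimension proportional to $n$, the best product of Lipschitz constants for reproducing $2^n$ points is $\Theta(n)$ in the worst case. The same lower bound shows that no choice of norm improves the order of Bourgain's distortion in logarithmic dimension.

Two questions remain. First, we have determined the Lipschitz constant in Corollary~\ref{cor:width}(i), but we do not claim that the error factor $Cn$ is optimal. Second, for $k\gg n$ our lower bound is sharp for embeddings in the sense of Corollary~\ref{cor:modulus}, but for decoders defined on the whole latent space it differs from Theorem~\ref{thm:upper} by the factor $\log(2+k/n)$.

\appendix

\section{Proof of Lemma~\ref{lem:norms}}
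\label{app:norms}

\begin{proof}
The first step is a simple version of the tensor power argument in \cite{Bar}. Let $p=\lfloor\Lambda/20\rfloor$ and $\lambda_0=\kappa^{10}$. Since $p\ge\Lambda/40$ and $k\le\kappa\log N$, we have $k/p\le40\kappa\log\kappa$. As $\kappa\ge2$, this gives $e(k+p)/p\le41e\kappa^2\le\lambda_0$. The homogeneous polynomials of degree $p$ on $Y$ therefore form a space of dimension
\[
m=\binom{k+p-1}{p}\le\lambda_0^{\,p}\le\kappa^{\Lambda/2}=\sqrt N .
\]
This space is spanned by the compact set of polynomials $\phi^p$, where $\phi$ lies in the unit ball of $Y^*$. Choose from this set a basis $\psi_1^p,\dots,\psi_m^p$ whose determinant has the largest absolute value. By Cramer's rule, every such $\phi^p$ is a linear combination of the basis with coefficients in $[-1,1]$. Hence $|\phi(x)|^p\le m\max_i|\psi_i(x)|^p$, and taking the supremum over $\phi$ yields
\[
\max_i|\psi_i(x)|\le\|x\|\le\lambda_0\max_i|\psi_i(x)| .
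\]

Now identify $Y$ with $\R^k$ through an Auerbach basis, so that $\|x\|_\infty\le\|x\|\le\|x\|_1$. The coefficients of each $\psi_i$ then lie in $[-1,1]$. Round them toward zero to integer multiples of $1/(2k\lambda_0)$, and call the result $\tilde\psi_i$. We have
\[
|\psi_i(x)-\tilde\psi_i(x)|\le\frac{\|x\|_1}{2k\lambda_0}\le\frac{\|x\|}{2\lambda_0}.
\]
It follows that $|x|_0=\frac23\max_i|\tilde\psi_i(x)|$ is a norm with $|x|_0\le\|x\|\le3\lambda_0|x|_0$. It is determined by $km\le k\sqrt N$ coefficients, each of which takes at most $4k\lambda_0+1\le5k\lambda_0$ values. The norms obtained in this way form the required list.
\end{proof}

\end{document}
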